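\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Beat}{\mathrm{Beat}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\zz}{\mathbf{z}}

\begin{document}

\title{The Price of Calibration in Proper Calibeating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster and Hart (2026) construct a procedure that is calibrated and
calibeats a reference forecaster under all bounded proper scoring rules at
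once. With $n$ states, both of its errors decay roughly like $t^{-1/(n+1)}$.
We show that the calibeating error can be made far smaller: for every $n$,
any rate slower than $t^{-1/2}$ is attained by a procedure that is proper
complete calibeating, and hence calibrated. For $n\geq4$ this is exact. The
rate $t^{-1/2}$ itself, which is attainable without calibration, is attained
by no calibrated procedure. We also quantify the tradeoff. For
$0<\beta\leq\alpha$, a calibeating error of $t^{-\alpha}$ and a calibration
error of $t^{-\beta}$ are compatible if $2\alpha+\frac{n+1}{2}\beta<1$, and
for $n\geq4$ they are incompatible if $2\alpha+\frac{n-4}{2}\beta>1$.
\end{abstract}

\tableofcontents

\section{Introduction}

A forecaster who sees the predictions of a reference forecaster may be held
to two standards. Her forecasts should be \emph{calibrated}, that is, agree
with the frequencies observed when they are issued (Foster and Vohra 1998).
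They should also \emph{calibeat} the reference, that is, score as well as the
reference would after the best correction in hindsight (Foster and Hart
2023). Foster and Hart (2026) call these guarantees \emph{proper} when they
hold uniformly over the bounded proper scoring rules. Both follow from
\emph{proper complete calibeating}, in which the correction may use the two
forecasts together.

The main positive result of Foster and Hart (2026, Section 5.2) is a proper
complete calibeating procedure. If there are $n$ states and the reference
takes values in a finite set $B$, then after $t$ periods its calibeating,
calibration, and complete calibeating errors are all at most
\begin{equation}
\left(\delta^{2}+2|B|\,|C_{\delta}|\frac{\ln t+1}{t}\right)^{1/2},
\label{eq:FH}
\end{equation}
where $C_\delta$ is a $\delta$-grid of forecasts, whose size is of order
$\delta^{-(n-1)}$. The best choice of $\delta$ gives $(\ln t/t)^{1/(n+1)}$.
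Proper calibeating by itself is much easier: its optimal rate is $t^{-1/2}$
for every $n$ (Chen, Huang, Jordan, and Luo 2026). One is thus led to ask:

\begin{quote}
\emph{How fast can a procedure properly calibeat if it must also be
calibrated?}
\end{quote}

\textbf{Fast calibeating.} We remove the term $\delta$ from the calibeating
error, and replace the size of the grid by $m=\delta^{-(n+1)/2}$. Up to a
constant that depends on $n$, a single procedure has calibeating error
$\sqrt{|B|m\ln t/t}$ and complete calibeating error
$\delta+\sqrt{|B|m\ln t/t}$ (Theorem \ref{th:upper}). A variant has no
logarithm in its calibeating error. Letting $\delta$ decrease slowly then
gives proper complete calibeating with a calibeating error that exceeds
$t^{-1/2}$ by an arbitrarily slowly growing factor.

\textbf{Calibration has a price.} With four or more states the growing factor
cannot be dropped, even if the reference is constant and the calibration
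error is allowed to vanish arbitrarily slowly (Theorems \ref{th:lower} and
\ref{th:exact}). The reason is as follows. When the distribution of the state
visits $N$ points in convex position, a calibrated forecaster has to follow
it. A decision problem can then attach a separate bet to each point at almost
no cost. All $N$ bets may lose, which gives a regret of order $\sqrt{Nt}$.

\textbf{The tradeoff.} The boundary of the attainable pairs of rates,
$t^{-\alpha}$ for calibeating and $t^{-\beta}$ for calibration, is
\[
2\alpha+\left(\frac n2+O(1)\right)\beta=1,
\]
where the $O(1)$ term lies between $-2$ and $1/2$ (Theorem
\ref{th:exponents}). For instance, keep the exponent $\beta=1/(n+1)$ of
(\ref{eq:FH}). For every $n\geq4$ the calibeating exponent can then be raised
from $1/(n+1)$ to any number below $1/4$, and it cannot exceed
$1/4+5/(4n+4)$.

We do not determine the $O(1)$ term, and we leave open whether calibration
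has a price when $n=3$. Our procedures are obtained from the minimax theorem.
We do not claim that they are computationally efficient, nor that they are
almost deterministic, as the procedure behind (\ref{eq:FH}) is.

\subsection{Related Work}

Proper calibeating of a constant reference is the (pseudo) U-calibration of
Kleinberg, Paes Leme, Schneider, and Teng (2023), whose optimal rate was
found by Luo, Senapati, and Sharan (2024). Chen, Huang, Jordan, and Luo
(2026) obtain calibeating by running such a learner in each bin; see also
Fichtl, Guzm\'an, and Mehta (2026). These procedures need not be calibrated.

Chen et al.\ also combine calibeating with calibration for the quadratic
rule, with a calibeating exponent below $2/(n-1)$ when $n\geq3$. They ask
whether the best separate rates can be had together, and for other rules. For
two states, Hu, Tian, and Yang (2026) give a positive answer for Lipschitz
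rules. Also for two states, the procedure of Hu and Wu (2024), run in each
bin, makes all three proper errors $O(t^{-1/2}\ln t)$. Theorem \ref{th:lower}
shows that the answer is negative for bounded rules and four or more states.
Rivkin et al.\ (2026) obtain swap regret close to $t^{-1/2}$ in every
dimension, but their bounds grow with the number of decisions and do not
require calibration. Peng (2025) and Tang (2026) study calibration when $n$
is large relative to the accuracy, whereas here $n$ is fixed.

Several of our tools are borrowed. The passage to a Bayesian forecaster is
the minimax argument of Hart (2025). Proposition \ref{p:lazy} is the lazy
leader of Kalai and Vempala (2005), and Proposition \ref{p:few} builds on
their ``be the leader'' inequality. Indexing a convex function by ``point
plus slope,'' as in Proposition \ref{p:centers}, is the idea behind the
approximation of convex bodies in Dudley (1974). Early stopping and
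tree-structured adversaries appear in the calibration lower bounds of Qiao
and Valiant (2021), Dagan et al.\ (2025), and Peng (2025). Collina, Lu,
Noarov, and Roth (2026) and Hu, Tian, and Yang (2026) force a forecaster to
be nearly truthful, and then collect the noise of many bins. They do so by
means of side information, of which our lower bound uses none.

\subsection{Outline of the paper}

Section \ref{s:setup} defines the three errors. Section \ref{s:upper}
constructs the procedures, and Section \ref{s:lower} proves the lower bound.
Section \ref{s:rates} combines the two and interprets them for decision
makers. Two deferred proofs are in the Appendix.

\section{The Setup\label{s:setup}}

We use the model of Foster and Hart (2026). The set of states $A$ has
$n\geq2$ elements, which we view as the unit vectors in the set of forecasts
$C:=\Delta(A)$. In period $s$ the forecaster sees a reference $b_s$ in a
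finite set $B$, chooses $c_s\in C$, possibly at random, and then sees the
state $a_s$. A procedure may be viewed as a deterministic rule together with
a random seed. We write $X\lesssim Y$ or $Y\gtrsim X$ when $X$ is at most $Y$
times a positive constant that depends only on $n$. Norms are Euclidean
unless marked otherwise.

\subsection{Scoring Rules}

A scoring rule assigns to each $c\in C$ a vector of losses
$\mathbf L(c)\in\R^A$, and $L(q,c):=q\cdot\mathbf L(c)$. It is \emph{proper}
if $L(q,q)\leq L(q,c)$ for all $q,c\in C$. The class $\mathcal L_1$ consists
of the proper rules with $\|\mathbf L(c)-\mathbf L(c')\|\leq1$ for all
$c,c'$. Subtracting a fixed vector from $\mathbf L$ changes none of the
regrets below, so we may assume that $\|\mathbf L(c)\|\leq1$. Put
\begin{equation}
F(p):=\sup_{c\in C}\,\left(-p\cdot\mathbf L(c)\right),\qquad p\in\R^A.
\label{eq:F}
\end{equation}
This function is convex, positively homogeneous, subadditive, and
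$1$-Lipschitz. For a nonzero $p\in\R^A_+$ let $\hat p\in C$ be its
normalization. Properness gives $p\cdot\mathbf L(\hat p)=-F(p)$, and
therefore
\begin{equation}
L(q,\hat p)\leq F(p-q)-F(p)\qquad\text{for every }q\in C.
\label{eq:leader}
\end{equation}
For any function $f$ we write
$D_f(x',x):=f(x')-f(x)-\nabla f(x)\cdot(x'-x)$. If $f$ is convex but not
differentiable, $\nabla f$ is a fixed selection of subgradients.

\subsection{Calibration and Calibeating Errors}

Given $\tau$ periods and a binning $\mathbf i=(i_s)$ of them, the
\emph{regret} of the forecasts is
\[
\Reg(\mathbf i):=\sum_{s\leq\tau}L(a_s,c_s)
-\sum_i\min_{c\in C}\sum_{s:i_s=i}L(a_s,c)
=\sum_{s\leq\tau}L(a_s,c_s)+\sum_iF\Big(\sum_{s:i_s=i}a_s\Big).
\]
In terms of the Brier and refinement scores of Foster and Hart (2026), this
is $\tau(\mathcal B^L_\tau(\cc)-\mathcal R^L_\tau(\mathbf i))$. In
particular, $\Reg(\cc)/\tau$ is the calibration score
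$\mathcal K^L_\tau(\cc)$. The regret is at most $\tau$. Since $F$ is
subadditive, refining the binning cannot lower the regret, and the regret
over a union of disjoint time intervals is at most the sum of their regrets.

The \emph{calibeating}, \emph{calibration}, and \emph{complete calibeating
errors} of a procedure are
\[
\Beat_t:=\frac{\sup\E[\Reg(\bb)]}{t},\qquad
\Cal_t:=\frac{\sup\E[\Reg(\cc)]}{t},\qquad
\Comp_t:=\frac{\sup\E[\Reg(\bb\times\cc)]}{t}.
\]
Each supremum is over $L\in\mathcal L_1$, lengths $\tau\leq t$, and sequences
in $A^\tau$ and $B^\tau$, and the expectation is over the seed. The third
error bounds the other two. They tend to zero exactly when the procedure is,
respectively, proper calibeating, proper calibrated, and proper complete
calibeating. Allowing $\tau<t$ affects neither this nor any bound of the form
$O(t^{-\alpha})$ with $\alpha\leq1$. Finally, $\Cal_t\to0$ is equivalent to
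ordinary, quadratic calibration (Foster and Hart 2026, Section 4), so we call
such a procedure simply \emph{calibrated}.

\section{Fast Proper Calibeating\label{s:upper}}

\begin{theorem}
\label{th:upper}Let $0<\delta\leq1$ and $m:=\delta^{-(n+1)/2}$.
\begin{description}
\item[(i)] There is a procedure such that, for all $t\geq1$,
\[
\Beat_t\lesssim\sqrt{\frac{|B|m\ln(2t)}{t}}\qquad\text{and}\qquad
\Comp_t\lesssim\delta+\sqrt{\frac{|B|m\ln(2t)}{t}}.
\]
\item[(ii)] There is a procedure such that, for all $t\geq1$,
\[
\Beat_t\lesssim\sqrt{\frac{|B|m}{t}}\qquad\text{and}\qquad
\Comp_t\lesssim\delta+\left(\frac{|B|m}{t}\right)^{1/4}.
\]
\end{description}
\end{theorem}

Thus the calibeating error tends to zero even when $\delta$ is fixed. For
$n\geq3$ we have $m\leq\delta^{-(n-1)}$, so that, up to constants, (i) gives
up nothing relative to (\ref{eq:FH}).

The proof rests on three propositions. The first sorts the periods into few
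groups in a way that suits an unknown scoring rule. Let $V$ be the affine
hull of $C$.

\begin{proposition}
\label{p:centers}Let $(\mathcal F_s)_{s\leq t}$ be a filtration on a finite
probability space, and let $q_s\in C$ be $\mathcal F_s$-measurable. Let $F$
be the restriction to $V$ of the function (\ref{eq:F}) of a random rule in
$\mathcal L_1$. There are $\mathcal F_s$-measurable ``centers'' $z_s\in V$
such that
\[
\E\,|\{z_1,\ldots,z_t\}|\lesssim m\qquad\text{and}\qquad
\E[D_F(q_s,z_s)]\lesssim\delta\quad\text{for every }s.
\]
\end{proposition}

Forecasting the centers themselves could cost $\delta$ per period in
calibeating. We instead run in each group a rule that has small regret and
uses few distinct forecasts. Here are two such rules.

\begin{proposition}
\label{p:few}For every $t$ there are a finite subset of $C$ and a rule that
chooses $c_s$ in this subset as a function of $q_1,\ldots,q_s\in C$, with the
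following properties. On every sequence of length $\tau\leq t$ the number of
distinct forecasts is $\lesssim\ln(2t)$, and for every $L\in\mathcal L_1$,
\[
\sum_{s\leq\tau}L(q_s,c_s)+F\Big(\sum_{s\leq\tau}q_s\Big)\leq2n.
\]
\end{proposition}

\begin{proposition}[after Kalai and Vempala 2005]
\label{p:lazy}For every integer $w\geq1$ there is a procedure with finitely
many seeds that, on every sequence of $\tau$ states, uses at most
$\tau/w+n+1$ distinct forecasts and satisfies, for every $L\in\mathcal L_1$,
\[
\E\Big[\sum_{s\leq\tau}L(a_s,c_s)\Big]+F\Big(\sum_{s\leq\tau}a_s\Big)
\leq\frac{\tau}{w}+2nw.
\]
\end{proposition}

They are proved in Sections \ref{sus:centers} and \ref{sus:few} and in
Appendix \ref{a:lazy}. We first deduce the theorem.

\medskip
\begin{proof}[Proof of Theorem \ref{th:upper}]
Until Step 4 the horizon $t$ is fixed. Let $\kappa_1$ and $\kappa_2$ be $t$
times the claimed bounds on $\Beat_t$ and $\Comp_t$. We may assume that
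$\kappa_1\leq t$, since otherwise both bounds are trivial.

\emph{Step 1: a game.} The forecaster chooses a deterministic $t$-period
procedure with values in a finite set, large enough to contain all the
forecasts used in Step 3. She thus has finitely many pure strategies. The
opponent chooses $\tau\leq t$, the two sequences, a rule $L\in\mathcal L_1$,
and one of the two payoffs $\Reg(\bb)/\kappa_1$ and
$\Reg(\bb\times\cc)/\kappa_2$. Payoffs are bounded, so the minimax theorem
applies. It therefore suffices to answer each finitely supported mixed
strategy of the opponent so that the expected payoff is $\lesssim1$.

Fix such a strategy. For $s>\tau$ let $a_s$ be a fixed state and let $b_s$ be
a new symbol. Let $\mathcal F_s$ be generated by $a_1,\ldots,a_{s-1}$ and
$b_1,\ldots,b_s$, and put $q_s:=\E[a_s\,|\,\mathcal F_s]$. Take the centers
$z_s$ of Proposition \ref{p:centers}, and let $M$ be their number. The
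forecaster knows $q_s$ and $z_s$ when she chooses $c_s$.

\emph{Step 2: comparing binnings.} Let $M'$ be the number of nonempty bins of
$\bb\times\zz\times\cc$ in the first $\tau$ periods. For each such bin $j$
let $\Xi_j$ be the sum of $a_s-q_s$ over it, and put $\Xi:=\sum_j\|\Xi_j\|$.
The bin of period $s$ is determined by $\mathcal F_s$ and the seed. By the
orthogonality of martingale differences, $\E\sum_j\|\Xi_j\|^2\leq t$, and so
by the Cauchy--Schwarz inequality
\begin{equation}
\E[\Xi]\leq\sqrt{t\,\E[M']}.\label{eq:noise}
\end{equation}
We have $\Reg(\bb)\leq\Reg(\bb\times\zz)$, and we claim that
\begin{equation}
\Reg(\bb\times\cc)\leq\Reg(\bb\times\zz\times\cc)
\leq\Reg(\bb\times\zz)+\sum_{s\leq\tau}D_F(q_s,z_s)+2\Xi.\label{eq:compare}
\end{equation}
Indeed, the last two regrets differ by the sum of $F(\sum a_s)$ over the fine
bins minus the same sum over the coarse bins. Replacing every $a_s$ by $q_s$
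changes each sum by at most $\Xi$. After the replacement, the first sum is at
most $\sum_sF(q_s)$, by subadditivity. The second is at least
$\sum_s[F(z_s)+\nabla F(z_s)\cdot(q_s-z_s)]$, by homogeneity and convexity.
This proves (\ref{eq:compare}). The sum of divergences in it has expectation
$\lesssim\delta t$.

\emph{Step 3: the forecasts.} For (i), apply Proposition \ref{p:few} to the
$q_s$ of each bin of $\bb\times\zz$ separately. Passing from $q_s$ to $a_s$
changes the total loss by at most $\Xi$, and likewise the $F$-terms. Hence
\[
\Reg(\bb\times\zz)\leq2n|B|M+2\Xi.
\]
Since $\E[M']\lesssim|B|m\ln(2t)$, inequality (\ref{eq:noise}) gives
$\E[\Xi]\lesssim\kappa_1$. Also $|B|\,\E[M]\lesssim\kappa_1$, because
$\kappa_1\leq t$.

For (ii), apply Proposition \ref{p:lazy} in each bin of $\bb\times\zz$, with
$w:=\lceil\sqrt{t/(|B|m)}\,\rceil$. These bins do not depend on the seed.
Given the opponent's pure strategy, the expectation of $\Reg(\bb\times\zz)$
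is therefore at most $t/w+2nw|B|M$, and the mean of this bound is
$\lesssim\kappa_1$. Moreover,
$\E[M']\leq t/w+(n+1)|B|\,\E[M]\lesssim\sqrt{|B|mt}$, and so
$\E[\Xi]\lesssim t(|B|m/t)^{1/4}$.

In both cases the expectations of $\Reg(\bb)$ and $\Reg(\bb\times\cc)$, given
the opponent's pure strategy, are bounded by nonnegative quantities whose
means are $\lesssim\kappa_1$ and $\lesssim\kappa_2$, respectively. The
expected payoff is thus $\lesssim1$.

\emph{Step 4: all horizons.} Divide time into epochs of lengths
$1,2,4,\ldots$, and run the fixed-horizon procedure afresh in each. The first
$t$ periods meet only epochs of length at most $t$. Regrets are subadditive
over epochs, and the bounds $\kappa_1,\kappa_2$ grow geometrically from one
epoch to the next. Summing them proves the theorem.
\end{proof}

\subsection{Centers for an Unknown Scoring Rule\label{sus:centers}}

\begin{proof}[Proof of Proposition \ref{p:centers}]
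Let $d:=n-1$ be the dimension of $V$, so that $m=\delta^{-1-d/2}$. The
function $F_s:=\E[F\,|\,\mathcal F_s]$ is convex and $1$-Lipschitz. For an
ellipsoid $Q\subset V$ with center $z(Q)$ and volume $|Q|>0$, and for
$u\in V$, define
\[
\Phi_s(Q,u):=\frac1{|Q|}\int_Q\Big(F_s(x)+\frac12\|x-u\|^2\Big)dx
-\delta\ln|Q|.
\]
For fixed $Q$ and $u$ this is a martingale.

In period $s$ put $u_s:=q_s+\nabla F_s(q_s)$ and
$G(x):=D_{F_s}(x,q_s)+\frac12\|x-q_s\|^2$. Up to an additive constant, $G$ is
the integrand above at $u=u_s$. Let $S_\lambda:=\{x:G(x)\leq\lambda\delta\}$.
Since $G$ is convex and $G(q_s)=0$, we have $|S_\lambda|\leq\lambda^d|S_1|$
for $\lambda\geq1$. By John's (1948) theorem, $S_1$ contains an ellipsoid
$Q_s$ with $|Q_s|\geq d^{-d}|S_1|$. Let $\lambda(Q)$ be the average of
$G/\delta$ over $Q$, so that $\lambda(Q_s)\leq1$, and define the
\emph{excess} of $Q$ by
\[
e(Q):=\frac{\Phi_s(Q,u_s)-\Phi_s(Q_s,u_s)}{\delta}
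=\lambda(Q)-\lambda(Q_s)+\ln\frac{|Q_s|}{|Q|}.
\]
We keep a list of ellipsoids, initially empty. If some listed $Q$ has
$e(Q)\leq1$, we put $z_s:=z(Q)$. Otherwise we add $Q_s$ to the list and put
$z_s:=z(Q_s)$.

\emph{Step 1: the excess controls the average.} By Markov's inequality, at
least half of $Q$ lies in $S_{2\lambda(Q)+1}$. Hence
$|Q|\leq2d^d(2\lambda(Q)+1)^d|Q_s|$, which gives
$e(Q)\geq\lambda(Q)-1-\ln(2d^d)-d\ln(2\lambda(Q)+1)$. It follows that
\begin{equation}
\lambda(Q)\lesssim\max\{e(Q),1\}.\label{eq:excess}
\end{equation}

\emph{Step 2: the divergence.} Let $Q$ be the ellipsoid used in period $s$.
As $e(Q)\leq1$, we have $\lambda(Q)\lesssim1$ and $|Q|\gtrsim|S_1|$. Let $Q'$
be $Q$ shrunk by a factor of $2$ about $z_s$. For $x\in Q'$, the translate of
$Q'$ centered at $x$ lies in $Q$, so Jensen's inequality gives
$G(x)\leq2^d\lambda(Q)\delta\lesssim\delta$. The same bound then holds on the
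convex hull of $Q'$ and $q_s$, whose volume is therefore
$\lesssim|S_1|\lesssim|Q'|$.

In coordinates in which $Q'$ is the unit ball, this hull contains a cone over
a central section of the ball, whose height is the distance from $z_s$ to
$q_s$. That distance is thus $\lesssim1$. In other words,
$x:=z_s+\epsilon(z_s-q_s)\in Q'$ for some $\epsilon\gtrsim1$. For every
subgradient $v$ of $G$ at $z_s$ we get
\[
G(q_s)-G(z_s)-v\cdot(q_s-z_s)\leq v\cdot(z_s-q_s)
\leq\frac{G(x)-G(z_s)}{\epsilon}\lesssim\delta.
\]
One such subgradient is $v=\E[\nabla F(z_s)\,|\,\mathcal F_s]+z_s-u_s$. For
it the left-hand side equals
$\E[D_F(q_s,z_s)\,|\,\mathcal F_s]+\frac12\|q_s-z_s\|^2$, which proves the
bound on the divergence.

\emph{Step 3: the number of centers.} Let $Y_s(u)$ be the minimum of
$\Phi_s(Q,u)$ over the list at the end of period $s$. For $s\geq2$ let
$Y_s^-(u)$ be the same minimum over the list at the start of that period. As
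a minimum of martingales, it satisfies $\E[Y_s^-(u)]\leq\E[Y_{s-1}(u)]$.

Suppose that $Q_s$ is added in period $s\geq2$, so that every listed $Q$ has
$e(Q)>1$. Every ellipsoid satisfies
$\frac12\|z(Q)-q_s\|^2\leq G(z(Q))\leq\lambda(Q)\delta$. By (\ref{eq:excess}),
each listed $Q$ thus has $\|z(Q)-z(Q_s)\|\lesssim e(Q)\sqrt\delta$. Therefore
\[
\Phi_s(Q,u)-\Phi_s(Q_s,u)=\delta e(Q)-(u-u_s)\cdot(z(Q)-z(Q_s))\geq\delta/2
\]
whenever $\|u-u_s\|\leq\epsilon'\sqrt\delta$, where $\epsilon'\in(0,1]$
depends only on $n$. So $Y_s\leq Y_s^--\delta/2$ on this ball, and
$Y_s\leq Y_s^-$ everywhere. All these balls lie in a fixed ball
$\Omega\subset V$ of radius $4$. Integrating over $\Omega$ and summing over
$s$ yields
\[
\delta^{1+d/2}\,\E[\text{number of additions after period }1]
\lesssim\E\int_\Omega(Y_1-Y_t).
\]
The set $S_1$ lies between the balls of radii $\delta/3$ and $\sqrt2$ about
$q_s$. Hence the listed ellipsoids lie in a fixed bounded set, and
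$\delta\,|\ln|Q||\lesssim1$ for each of them. Thus $|Y_s|\lesssim1$ on
$\Omega$, and the expected length of the list is $\lesssim m$.
\end{proof}

\subsection{Small Regret with Few Forecasts\label{sus:few}}

The ``be the leader'' rule forecasts the normalized sum of $q_s$ and the
whole past. We add to $q_s$ only a small, adjustable part of the past. This
leaves enough freedom to land on an old forecast in almost every period.

\medskip
\begin{proof}[Proof of Proposition \ref{p:few}]
We keep a list of vectors $p_i\in\R^A_+$, initially the $n$ unit vectors. Let
$Z:=\sum_i[-p_i,p_i]$. This is a symmetric convex body, with volume $|Z|$ and
associated norm $\|\cdot\|_Z$. Given $q=q_s$, put
\[
\theta:=\frac{\min\{\|q\|_Z,1\}}{16n}\qquad\text{and}\qquad
p^0:=q+\theta\sum_ip_i.
\]
If possible, choose $p\in p^0+\theta Z$ such that $\hat p$ is an earlier
forecast. Otherwise call the period \emph{new}, and choose
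$p\in p^0+\frac\theta2Z$ in a lattice that is specified below. In both cases
$p=q+\sum_i\theta_ip_i$ with $0\leq\theta_i\leq2\theta$. Forecast $\hat p$,
replace each $p_i$ by $(1-\theta_i)p_i$, and append $p$ to the list.

\emph{Step 1: the regret.} By (\ref{eq:leader}),
$L(q,\hat p)\leq\sum_i\theta_iF(p_i)-F(p)$, which is the decrease of the sum
of $F$ over the list. This sum is initially at most $n$. The final list adds
up to $(1,\ldots,1)+\sum_sq_s$, so the final sum is at least
$F(\sum_sq_s)-n$. The regret bound follows.

\emph{Step 2: the volume.} The longest chord of $Z$ in a given direction
passes through the origin, and so $|Z+[-p,p]|\geq(1+\|p\|_Z)|Z|$. Here
$\|p\|_Z\geq\|q\|_Z-2\theta\geq14n\theta$. The updated body $Z^+$ contains
$(1-2\theta)(Z+[-p,p])$. Since $n\theta\leq1/16$,
\begin{equation}
|Z^+|\geq(1-2n\theta)(1+14n\theta)|Z|\geq e^{\theta}|Z|.\label{eq:volume}
\end{equation}
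Thus $|Z|\geq2^n$ at all times, while $Z$ stays in the $\ell_1$-ball of
radius $t+n$. Consequently $\theta Z$ contains a ball about the origin whose
radius depends only on $t$ and $n$. A sufficiently fine lattice, depending
only on $t$ and $n$, therefore always meets $p^0+\frac\theta2Z$. As
$\|p\|_1\leq t+n$, all forecasts lie in a fixed finite set.

\emph{Step 3: the new periods.} The total increase of $\ln|Z|$ is
$\lesssim\ln(2t)$. By (\ref{eq:volume}), so is the number of periods with
$\|q\|_Z>1$. Divide time into $\lesssim\ln(2t)$ phases according to the value
of $\lfloor8\ln|Z|\rfloor$ at the start of the period. It remains to show
that a phase has $\lesssim1$ new periods with $\|q\|_Z\leq1$.

Let $Z'$ and $Z''$ be the bodies at the start of the first and the last
period of the phase. Between them the values of $\theta$ add up to at most
$1/8$. Each body $Z$ of the phase therefore satisfies $\frac34Z'\subseteq Z$
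and $\frac34Z\subseteq Z''$, and also $|Z''|\leq2|Z'|$. In a period with
$\|q\|_Z\leq1$ we have $p/\theta\in18nZ\subseteq24nZ''$. If the period is new
and $(p',\theta')$ comes from an earlier period, then $\theta p'/\theta'$ is
not in $p^0+\theta Z$, and hence not in its subset $p+\frac\theta2Z$. So
$p'/\theta'-p/\theta\notin\frac38Z'$. The sets $p/\theta+\frac3{16}Z'$ of the
periods being counted are thus disjoint subsets of $25nZ''$. Comparing
volumes completes the proof.
\end{proof}

\section{Calibration Slows Down Proper Calibeating\label{s:lower}}

\begin{theorem}
\label{th:lower}Let $n\geq4$ and $0<\mu<\max\{(n-4)/2,\,1/6\}$. There is
$\delta_0>0$ such that, for all $0<\delta\leq\delta_0$, all
$t\geq\delta^{-n/2}$, and every procedure,
\[
\Cal_t\leq\delta\qquad\text{implies}\qquad
\Beat_t\geq\sqrt{\frac{\delta^{-\mu}}{t}}.
\]
\end{theorem}

Thus the exponent of $m$ in Theorem \ref{th:upper} cannot be lowered by more
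than $5/2$. In the proof the reference is constant. We first show that
following a moving distribution is costly, and then that a calibrated
procedure has to follow it.

Fix two states $a',a''$ and put $\omega(c):=c(a')-c(a'')$. Complete $\omega$
to a system of affine coordinates on $V$, with the uniform distribution as
origin:
\[
(x,y_0,\omega)\in\R\times\R\times\R\ \text{ if }n=4,\qquad
(x,y_0,y_1,\omega)\in\R^{n-4}\times\R\times\R\times\R\ \text{ if }n\geq5.
\]
Scale $x,y_0,y_1$ so that each point with $\|x\|\leq1$, $|y_0|\leq1$,
$|y_1|\leq18$, and $\omega=0$ gives every state probability at least
$1/(2n)$. Let $g_0(c):=y_0(c)-\|x(c)\|^2$.

An $(N,r,\gamma)$\emph{-schedule}, where $0<r,\gamma\leq1$, consists of
points $x^1,\ldots,x^N$ in the unit ball, at mutual distances at least $6r$,
and of a random sequence $q_1,\ldots,q_\tau\in C$ with the following
properties.
\begin{itemize}
\item The sequence is made of $N$ consecutive blocks, possibly empty, of
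lengths $\tau_j\leq t/N$, and $\E[\tau]\geq\gamma t$.
\item In block $j$ we have $\|x(q_s)-x^j\|\leq r$ and
$g_0(q_s)=\omega(q_s)=0$, and $q_s$ gives every state probability at least
$1/(2n)$.
\end{itemize}
The sequence is drawn first, and then the states $a_s$ are drawn
independently with laws $q_s$. All of this is independent of the seed. Period
$s$ is \emph{tracked} if $\|x(c_s)-x(q_s)\|\leq r$ and $|g_0(c_s)|\leq r^2$.

\subsection{Tracking Is Costly}

\begin{proposition}
\label{p:costly}For every $\gamma$ there is $\theta>0$, depending only on $n$
and $\gamma$, such that the following holds. If $t\geq N/r^4$, and under some
$(N,r,\gamma)$-schedule the expected number of untracked periods is at most
$\theta t$, then $\Beat_t\geq\theta\sqrt{N/t}$.
\end{proposition}

\begin{proof}
Suppose that $\Beat_t<\theta\sqrt{N/t}$. Let $\sigma:=\kappa\sqrt{N/t}$,
where $\kappa\in(0,1]$ will be chosen later; then $\sigma\leq\kappa r^2$.

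A \emph{decision problem} is a finite set of affine payoff functions on $C$
that includes the zero function, all of absolute value $\lesssim1$. Let $U_s$
be the function that is largest at $c_s$, with a fixed rule for ties. The
loss $-U_s(a_s)$ comes from a bounded multiple of a rule in $\mathcal L_1$,
and the best constant decision earns at least $0$. Hence
\begin{equation}
-\E\sum_sU_s(a_s)\lesssim t\,\Beat_t\leq\theta\sqrt{Nt}.\label{eq:payoff}
\end{equation}
The problem may depend on the schedule and on the whole sequence of states,
because $\Beat_t$ bounds the expectation over the seed for each fixed
sequence and rule.

\emph{Step 1: $\omega(c_s)$ is usually small.} Consider the problem
$\{0,\ \omega-\sigma/2,\ -\omega-\sigma/2\}$, with ties broken against $0$.
Given $c_s$, the mean of $\omega(a_s)$ is zero. The expected total payoff is
thus $-\sigma/2$ times the expected number of periods with
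$|\omega(c_s)|\geq\sigma/2$. By (\ref{eq:payoff}) this number is
$\lesssim\theta t/\kappa$. Call a period \emph{good} if it is tracked and
$|\omega(c_s)|<\sigma/2$, and let $\nu_j$ be the expected number of periods
in block $j$ that are not good. Then $\sum_j\nu_j\lesssim\theta t/\kappa$.

\emph{Step 2: one bet for each block.} Let $S_j$ be the sum of $\omega(a_s)$
over block $j$. Put $e_j:=-1$ if $S_j>0$, and $e_j:=1$ otherwise. The
function $P_j(c):=g_0(c)+\|x(c)-x^j\|^2$ is affine. Consider the problem that
consists of $0$ and
\[
U^j:=e_j\,\omega+\sigma\Big(1-\frac{P_j}{10r^2}\Big),\qquad j=1,\ldots,N.
\]
The second term has absolute value $\lesssim\kappa$ on $C$. In a good period
of block $j$ we have $P_j(c_s)\leq5r^2$, and $P_i(c_s)\geq15r^2$ for
$i\neq j$. Therefore $U^j(c_s)>0>U^i(c_s)$, and so $U_s=U^j$, whatever the
signs are.

\emph{Step 3: the payoff.} For $s$ in block $j$ let $W_s:=U_s-e_j\omega$, and
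let $Z_j$ be the sum of $W_s(a_s)-W_s(q_s)$ over the block. Since
$\omega(q_s)=0$ and $P_i(q_s)\geq0$ for all $i$, we have
$W_s(q_s)\leq\sigma$. Thus
\begin{equation}
-\sum_sU_s(a_s)\geq\sum_j|S_j|-\sigma t-\sum_j|Z_j|.\label{eq:split}
\end{equation}
Given the schedule, $S_j$ has second moment at least $\tau_j/n$ and fourth
moment at most $3\tau_j^2$. By H\"older's inequality its first absolute
moment is $\gtrsim\sqrt{\tau_j}\geq\tau_j\sqrt{N/t}$. Hence
$\E\sum_j|S_j|\gtrsim\gamma\sqrt{Nt}$.

The sum $Z_j$ need not be a martingale, because $e_j$ depends on the whole
block. Let $Z_j^+$ and $Z_j^-$ be the sums obtained by setting $e_j$ equal to
$1$ and to $-1$, so that $|Z_j|\leq|Z_j^+|+|Z_j^-|$. Condition on the
schedule, the seed, and the states of all the other blocks. This fixes the
other signs and does not change the law of the states in block $j$. Now
$Z_j^\pm$ is a sum of martingale differences, which are $\lesssim\kappa$ in
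absolute value in good periods and $\lesssim1$ in the others. Therefore
$\E|Z_j|\lesssim(\kappa^2t/N+\nu_j)^{1/2}$, and
\[
\sigma t+\E\sum_j|Z_j|\lesssim\big(\kappa+\sqrt{\theta/\kappa}\,\big)\sqrt{Nt}.
\]
Choose $\kappa$ small relative to $\gamma$, and then $\theta$ small. Then
(\ref{eq:split}) contradicts (\ref{eq:payoff}).
\end{proof}

\subsection{Calibration Entails Tracking}

For four states it is enough to apply calibration at the end of each block.

\medskip
\begin{proof}[Proof of Theorem \ref{th:lower} for $n=4$]
Take $\mu<\mu'<1/6$, and put $N:=\lceil\delta^{-\mu'}\rceil$, $r:=1/(6N)$,
and $x^j:=j/N$. For small $\delta$ we have $t\geq\delta^{-2}\geq N/r^4$. Let
block $j$ repeat the point $q^j:=(x^j,(x^j)^2,0)$ for $\lfloor t/N\rfloor$
periods. This is an $(N,r,1/2)$-schedule.

Let $X_j(c)$ be the sum of $a_s-c$ over the periods with $c_s=c$ in the first
$j$ blocks. The quadratic rule is bounded, so $\Cal_t\leq\delta$ and the
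Cauchy--Schwarz inequality give $\E\sum_c\|X_j(c)\|\lesssim t\sqrt\delta$.
For a fixed seed, the mean of $X_j(c)-X_{j-1}(c)$ is $q^j-c$ times the
expected number of uses of $c$ in block $j$. Taking norms, summing over $c$
and $j$, and averaging over the seed, we get
$\E\sum_s\|q_s-c_s\|\lesssim Nt\sqrt\delta$.

An untracked period has $\|q_s-c_s\|\gtrsim r^2$. The expected number of such
periods is thus $\lesssim N^3\sqrt\delta\,t$, and $N^3\sqrt\delta\to0$ as
$\delta\to0$. For small $\delta$, Proposition \ref{p:costly} yields
$\Beat_t\geq\theta\sqrt{N/t}\geq\sqrt{\delta^{-\mu}/t}$.
\end{proof}

This argument allows only a small number of blocks. When there are many, a
forecaster may hope to offset the error made in one block by reusing the same
forecast later. The next proposition rules this out, at the cost of the
additional coordinate $y_1$. It is proved in Appendix \ref{a:tree}.

\begin{proposition}
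\label{p:tree}Let $k:=n-4\geq1$, and let $J\geq4$ be an integer. For all
sufficiently large $\rho$ and all $t\geq\rho^{nJ}$ there is an
$(N,\rho^{-(J-3)},4^{-J}/2)$-schedule with
$\rho^{k(J-3)}\lesssim N\leq\rho^{kJ}$ under which every procedure with
$\Cal_t\leq\rho^{-(2J+15k)}$ has $\lesssim t/\rho^2$ untracked periods in
expectation. Here the constants may depend on $J$ as well as on $n$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:lower} for $n\geq5$]
Since $\mu<k/2$, we can choose $J$ with $k(J-3)/(2J+15k)>\mu$. Put
$\rho:=\delta^{-1/(2J+15k)}$ and $r:=\rho^{-(J-3)}$. Then
$t\geq\delta^{-n/2}\geq\rho^{nJ}\geq N/r^4$. For small $\delta$, Propositions
\ref{p:tree} and \ref{p:costly} give
$\Beat_t\geq\theta\sqrt{N/t}\geq\sqrt{\delta^{-\mu}/t}$.
\end{proof}

\section{The Attainable Rates\label{s:rates}}

\subsection{Calibeating by a Calibrated Procedure}

\begin{theorem}
\label{th:exact}Let $n\geq4$, and let $R(t)>0$ be nondecreasing. The
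following are equivalent.
\begin{description}
\item[(i)] Some proper complete calibeating procedure has
$\Beat_t=O(R(t)/t)$.
\item[(ii)] Some calibrated procedure has $\Beat_t=O(R(t)/t)$.
\item[(iii)] $R(t)/\sqrt t\to\infty$.
\end{description}
Moreover, (iii) implies (i) for every $n\geq2$.
\end{theorem}

\begin{proof}
(i) implies (ii) because $\Cal_t\leq\Comp_t$. Under (ii), Theorem
\ref{th:lower} gives $\liminf_t\sqrt t\,\Beat_t\geq\delta^{-\mu/2}$ for every
small $\delta$, which yields (iii).

Assume (iii), and put $\psi(t):=\inf_{s\geq t}R(s)/\sqrt s$, which is
nondecreasing and tends to infinity. In Step 4 of the proof of Theorem
\ref{th:upper}(ii), let the epoch of length $2^j$ use the accuracy $\delta_j$
that corresponds to $m_j:=\max\{1,\min\{\psi(2^j)^2,2^{j/2}\}\}$. Then
\[
t\,\Beat_t\lesssim\sum_{2^j\leq t}\sqrt{|B|m_j2^j}
\lesssim\sqrt{|B|t}\,\max\{1,\psi(t)\}=O(R(t)).
\]
Also $\Comp_t\to0$, since $\delta_j\to0$ and $m_j/2^j\to0$.
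\end{proof}

Without calibration, Proposition \ref{p:lazy} already gives
$\Beat_t=O(t^{-1/2})$ when it is run in each $b$-bin and each epoch. In
contrast, with four or more states,
\[
\boxed{\ \text{calibration}\ \Longrightarrow\ \sqrt t\,\Beat_t\to\infty\ }
\]
and the divergence can be arbitrarily slow.

\subsection{Polynomial Rates}

\begin{theorem}
\label{th:exponents}Let $0<\beta\leq\alpha$.
\begin{description}
\item[(i)] If $2\alpha+\frac{n+1}2\beta<1$, then some procedure has
$\Beat_t=O(t^{-\alpha})$ and $\Cal_t\leq\Comp_t=O(t^{-\beta})$.
\item[(ii)] If $n\geq4$ and some procedure has $\Beat_t=O(t^{-\alpha})$ and
$\Cal_t=O(t^{-\beta})$, then $2\alpha+\frac{n-4}2\beta\leq1$.
\end{description}
\end{theorem}

\begin{proof}
(i) In the proof of Theorem \ref{th:upper}(i), use $\delta_j:=2^{-\beta j}$
in the epoch of length $2^j$. Summing over the epochs bounds $\Beat_t$ by a
multiple of $t^{-1/2+(n+1)\beta/4}\sqrt{\ln(2t)}=O(t^{-\alpha})$, and gives
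$\Comp_t=O(t^{-\beta}+t^{-\alpha})$.

(ii) For $0<\beta'<\min\{\beta,2/n\}$ and large $t$, Theorem \ref{th:lower}
applies with $\delta=t^{-\beta'}$, and gives $2\alpha+\mu\beta'\leq1$. Hence
$2\alpha+\frac{n-4}2\min\{\beta,2/n\}\leq1$. If $\beta>2/n$, this would give
$\alpha\leq2/n<\beta$, contrary to assumption. So the minimum is $\beta$.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} Consider a decision maker with bounded
utility who best replies to the forecasts. By Foster and Hart (2026, Section
6), $\Reg(\bb)$ is his shortfall relative to the best use of the reference in
hindsight, and $\Reg(\cc)$ is his shortfall relative to the best use of the
forecasts themselves. Theorem \ref{th:exact} says that the first can be made
almost as small as $\sqrt t$ for all decision makers while the second is
$o(t)$. For $n\geq4$ it cannot then be made $O(\sqrt t)$.

\emph{(b)} The upper bounds extend to multicalibeating: for several
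references, take $B$ to be the product of their sets of values.

\appendix

\section{Appendix}

\subsection{The Lazy Leader\label{a:lazy}}

\begin{proof}[Proof of Proposition \ref{p:lazy}]
Draw $u$ uniformly from $I:=\{1,\ldots,w\}^A$. Let $N_s:=a_1+\cdots+a_s$, let
$p_s$ be the unique point of $(N_s+I)\cap(u+w\mathbb Z^A)$, and forecast
$c_s:=\hat p_{s-1}$. Coordinate $a$ of $p_s$ changes at most
$\lceil N_\tau(a)/w\rceil$ times, which gives the bound on the number of
forecasts.

The point $p_s$ has the same law as $N_s+u$, and $p_s\neq p_{s-1}$ with
probability $1/w$. By (\ref{eq:leader}),
\[
\E[L(a_s,c_s)]\leq\frac1w+\E[L(a_s,\hat p_s)]
\leq\frac1w+\E[F(N_{s-1}+u)-F(N_s+u)].
\]
Sum over $s$, and use $F(u)-F(N_\tau+u)\leq2\|u\|-F(N_\tau)$ together with
$\|u\|\leq nw$.
\end{proof}

\subsection{A Schedule with Many Blocks\label{a:tree}}

We prove Proposition \ref{p:tree}. The distribution of the state runs through
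the leaves of a tree. Seen from a given forecast, a distant leaf lies in a
direction in the $(y_0,y_1)$-plane that encodes the level at which the leaf
branches off. Each level may end without warning, and the levels that follow
cannot reproduce its direction. An error therefore cannot be offset reliably.

Constants may now depend on $n$ and $J$. We take a constant $\Lambda\geq10$
that is large in terms of $n$ and $J$, and then take $\rho$ large.

\subsubsection{The Construction}

Put $r_j:=\rho^{-j}$ and $M:=\lceil(\rho/(2\Lambda))^k\rceil$, so that
$2\leq M\leq\rho^k$. Consider the ordered $M$-ary tree of depth $J$. We give
each node $v$ a position $x_v\in\R^k$. The root is at $0$. The children of a
node $v$ of depth $j$ are placed within $r_j/2$ of $x_v$, at mutual distances
at least $\Lambda r_{j+1}$. This is possible because a maximal separated set
has at least $M$ points, by comparison of volumes. All descendants of $v$
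then lie within $r_j$ of $x_v$, and distinct nodes of depth $j$ are at least
$(\Lambda-2)r_j$ apart.

Fix a smooth function $\chi:\R^k\to[0,9]$ that equals $\|x\|^2$ for
$\|x\|\leq2$ and vanishes for $\|x\|\geq3$. Define
\[
f_0(x):=\|x\|^2,\qquad
f_1(x):=\sum_{j=0}^J\ \sum_{v\text{ of depth }j}
r_j^2\,\chi\Big(\frac{x-x_v}{r_j}\Big),\qquad
g_i(c):=y_i(c)-f_i(x(c)).
\]
The terms of a given depth $j$ have disjoint supports. Their sum, its
gradient, and its Hessian are therefore $\lesssim r_j^2$, $\lesssim r_j$, and
$\lesssim1$, respectively. In particular
$|D_{f_i}(x',x)|\lesssim\|x'-x\|^2$. Also $0\leq f_1\leq18$. A leaf at $x'$
carries the distribution $q(x'):=(x',f_0(x'),f_1(x'),0)\in C$.

Each node other than the root is \emph{marked} independently with probability
$1/M$. Delete every marked node and all its later siblings, together with
their descendants. The schedule runs through the remaining leaves in order,
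with $\lfloor t/M^J\rfloor$ periods for each. A leaf remains with probability
at least $(1-1/M)^{MJ}\geq4^{-J}$. Taking the nodes of depth $J-3$ as blocks,
we get an $(M^{J-3},r_{J-3},4^{-J}/2)$-schedule.

\subsubsection{A Single Forecast}

Fix the seed, so that only finitely many forecasts can occur. Let
$\eta:=r_{J-2}^2$. For a forecast $c$, write $x:=x(c)$, let $x^*$ be the
position of a leaf of the full tree that is nearest to $x$, and put
\[
h=h(c):=\max\{|g_0(c)|,\ |g_1(c)|,\ \|x-x^*\|^2,\ \eta\}.
\]
Define a map $\xi=\xi^c=(\xi_0,\xi_1,\xi_2)$ on $C$ as follows, where
$x':=x(c')$:
\begin{align}
\xi_i(c')&:=\nabla g_i(c)\cdot(c'-c)=g_i(c')-g_i(c)+D_{f_i}(x',x)
\qquad(i=0,1),\label{eq:xi}\\
\xi_2(c')&:=\sqrt h\,(x'-x).\notag
\end{align}
This map is affine. Let $\nu(c)$ be the number of periods with $c_s=c$, let
$X(c)$ be the sum of $\xi(a_s)$ over these periods, and put
$\mathcal E(c):=\E\|X(c)\|$.

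\begin{lemma}
\label{l:single}If $h(c)>\eta$, then
$h(c)\,\E[\nu(c)]\lesssim M^7\mathcal E(c)$.
\end{lemma}

\begin{proof}
We drop $c$ from the notation. Let $j$ be the largest index with
$h\leq r_j^2$, or $j:=0$ if there is none. Then $j\leq J-3$ and
$r_{j+1}^2<h\lesssim r_j^2$. Let $v_i$ be the ancestor of depth $i$ of the
leaf at $x^*$, and put $v:=v_j$. A leaf outside $v$ has \emph{type} $i$ if it
descends from $v_i$ but not from $v_{i+1}$. The leaves after $v$ come in the
order of types $j-1,j-2,\ldots,0$.

\emph{Step 1: leaves outside $v$.} We claim that at $q(x')$, for a leaf $x'$
of type $i$,
\begin{equation}
\xi_0\geq h,\qquad|\xi_1-(i+1)\xi_0|\leq\xi_0/4,\qquad
\|\xi\|\lesssim\xi_0.\label{eq:outside}
\end{equation}
Such leaves exist only if $j\geq1$. In that case
$\|x-x_{v_l}\|\leq\sqrt h+r_l\leq2r_l$ for all $l\leq j$, and so
$\Delta:=\|x'-x\|\geq(\Lambda-3)r_{i+1}\geq(\Lambda-3)\sqrt h$. Each depth
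$l\leq i$ contributes exactly $\Delta^2$ to $D_{f_1}(x',x)$, because both
points are within $2r_l$ of $x_{v_l}$. The other depths together contribute
$\lesssim r_{i+1}^2+r_{i+1}\Delta$ in absolute value. Since
$g_0(q(x'))=g_1(q(x'))=0$, formula (\ref{eq:xi}) shows that $\xi_0$ and
$\xi_1$ differ from $\Delta^2$ and $(i+1)\Delta^2$ by
$\lesssim\Delta^2/\Lambda$, with constants that do not depend on $\Lambda$.
This gives (\ref{eq:outside}) for large $\Lambda$.

\emph{Step 2: leaves inside $v$.} Call the $M^3$ descendants of $v$ of depth
$j+3$ \emph{cells}. We claim that each cell has a unit vector $e$ such that
\begin{equation}
e\cdot\xi(q(x'))\gtrsim h\qquad\text{for all leaves }x'\text{ of the cell}.
\label{eq:inside}
\end{equation}
First, $\|\xi(q(x'))\|\gtrsim h$ at every leaf. Indeed, let $\epsilon$ be a
small positive constant. If $\|x'-x\|^2\geq\epsilon h$, use $\xi_2$.
Otherwise $h=|g_i(c)|$ for some $i$, and $|D_{f_i}(x',x)|\leq h/2$, so that
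$|\xi_i|\geq h/2$. Second, the derivative of $x'\mapsto\xi(q(x'))$ is
$\lesssim r_j$ on the ball of radius $r_j$ about $x_v$. Its variation over a
cell is thus $\lesssim r_jr_{j+3}<h/\rho$. For large $\rho$, these two facts
give (\ref{eq:inside}).

\emph{Step 3: cuts.} A \emph{cut} splits the ordered leaves of the full tree
into an initial and a final segment. Let $X^\flat$ be the part of $X$ that is
accumulated before a given cut. It is independent of the marks of the nodes
that lie entirely after the cut. We use two events determined by such marks.
\begin{itemize}
\item For the cut at the end of $v_{i+1}$, a mark on the next sibling of
$v_{i+1}$ deletes the rest of $v_i$. This has probability at least $1/M$.
\item For a cut at the start or the end of a cell, at most three specified
marks delete the rest of $v$. This has probability at least $M^{-3}$.
\end{itemize}
(No mark is needed at a level where nothing remains.) In addition, given all
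the marks and the states before a cut, each later term $\xi(a_s)$ of $X$ may
be replaced by $\xi(q_s)$ without changing the conditional expectation. This
is because $\xi$ is affine and $c_s$ is chosen before $a_s$ is drawn.

\emph{Step 4: the periods after $v$.} Let $w_i$ be the expected sum of
$\xi_0(q_s)$ over the periods after $v$ that have type $i$ and forecast $c$.
Consider the linear functional $\ell(\xi):=(i+\frac12)\xi_0-\xi_1$. By
(\ref{eq:outside}), $\ell\leq-\xi_0/4$ at type $i$, whereas
$0\leq\ell\leq J\xi_0$ at the types below $i$.

Take the cut at the end of $v_{i+1}$. When the rest of $v_i$ is deleted, only
types below $i$ remain, and the conditional expectation of $\ell(X)$ is at
least $\ell(X^\flat)$. By Step 3,
\[
\frac1M\,\E[\max\{\ell(X^\flat),0\}]\leq\E|\ell(X)|\lesssim\mathcal E.
\]
On the other hand,
\[
\E[\ell(X)]\leq\E[\ell(X^\flat)]-\frac{w_i}4+J\sum_{i'<i}w_{i'}.
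\]
Together these give $w_i\lesssim M\mathcal E+\sum_{i'<i}w_{i'}$. There are
fewer than $J$ types, so induction on $i$ yields
\begin{equation}
\sum_iw_i\lesssim M\mathcal E.\label{eq:after}
\end{equation}

\emph{Step 5: counting the periods.} Take a cut at the start or the end of a
cell. When the rest of $v$ is deleted, $X^\flat$ is the conditional
expectation of $X$ minus the sum of $\xi(q_s)$ over the periods after $v$
with forecast $c$. By Step 3, (\ref{eq:outside}), and (\ref{eq:after}),
\begin{equation}
\E\|X^\flat\|\lesssim M^3\Big(\mathcal E+\sum_iw_i\Big)
\lesssim M^4\mathcal E.\label{eq:cut}
\end{equation}
We now bound $h$ times the expected number of uses of $c$ in each part of the
schedule. Within a cell it is $\lesssim M^4\mathcal E$, by (\ref{eq:inside})
and by (\ref{eq:cut}) at the two ends of the cell. Before $v$ it is
$\lesssim M^4\mathcal E$, by $\xi_0\geq h$ and by (\ref{eq:cut}) at the start
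of the first cell. After $v$ it is $\lesssim M\mathcal E$, by $\xi_0\geq h$
and (\ref{eq:after}). Adding these bounds, with $M^3$ cells, proves the
lemma.
\end{proof}

\subsubsection{Proof}

\begin{proof}[Proof of Proposition \ref{p:tree}]
We first construct one proper scoring rule that controls all the
$\mathcal E(c)$. Let $\varphi:\R\to\R$ satisfy $\varphi(0)=\varphi'(0)=0$ and
$\varphi''(g)=1/(|g|+\eta)$. On the ranges of $g_0$ and $g_1$ over $C$ we
have $|\varphi|,|\varphi'|\lesssim\ln\rho$. Put
\[
\Psi(c):=\varphi(g_0(c))+\varphi(g_1(c))+\Gamma\|x(c)\|^2.
\]
Write $x=x(c)$ and $x'=x(c')$. By the chain rule,
\[
D_\Psi(c',c)=\sum_{i=0,1}\Big[D_\varphi(g_i(c'),g_i(c))
-\varphi'(g_i(c))\,D_{f_i}(x',x)\Big]+\Gamma\|x'-x\|^2.
\]
For a suitable $\Gamma\lesssim\ln\rho$ we therefore have
\begin{equation}
D:=D_\Psi(c',c)\geq\sum_{i=0,1}D_\varphi(g_i(c'),g_i(c))+\|x'-x\|^2\geq0.
\label{eq:D}
\end{equation}
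So $L(q,c):=-\Psi(c)-\nabla\Psi(c)\cdot(q-c)$ is a proper rule with
$L(q,c)-L(q,q)=D_\Psi(q,c)$. It is a multiple of a rule in $\mathcal L_1$, by
a factor $\lesssim\ln\rho$.

Let $\Delta_i:=|g_i(c')-g_i(c)|$. Between $g_i(c)$ and $g_i(c')$ we have
$\varphi''\geq1/(2h(c)+\Delta_i)$, and so (\ref{eq:D}) gives
$\Delta_i^2\leq2D\,(2h(c)+\Delta_i)$. Hence
$\Delta_i\lesssim D+\sqrt{Dh(c)}$, and by (\ref{eq:xi}) and (\ref{eq:D}),
\begin{equation}
\|\xi^c(c')\|\lesssim D+\sqrt{Dh(c)}.\label{eq:control}
\end{equation}

Keep the seed fixed. Let $\bar a(c)$ be the average state in the periods with
forecast $c$, so that $X(c)=\nu(c)\,\xi^c(\bar a(c))$. Put
\[
\mathcal D:=\E\sum_c\nu(c)D_\Psi(\bar a(c),c)\qquad\text{and}\qquad
\mathcal H:=\E\sum_sh(c_s).
\]
The first of these is the expectation of $\Reg(\cc)$ under $L$. By
(\ref{eq:control}) and the Cauchy--Schwarz inequality,
$\sum_c\mathcal E(c)\lesssim\mathcal D+\sqrt{\mathcal D\mathcal H}$. Lemma
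\ref{l:single} now gives
$\mathcal H\lesssim\eta t+M^7(\mathcal D+\sqrt{\mathcal D\mathcal H})$, and
hence $\mathcal H\lesssim\eta t+M^{14}\mathcal D$. By (\ref{eq:xi}) we have
$\|x(q_s)-x(c_s)\|^2=\xi_0^{c_s}(q_s)+g_0(c_s)$. Therefore
\begin{equation}
\E\sum_s\Big(\|x(q_s)-x(c_s)\|^2+|g_0(c_s)|\Big)
\leq\sum_c\mathcal E(c)+2\mathcal H\lesssim\eta t+M^{14}\mathcal D.
\label{eq:track}
\end{equation}

Finally, average over the seed. The mean of $\mathcal D$ is
$\lesssim t\,\Cal_t\ln\rho$. Since
$\Cal_t\leq\rho^{-(2J+15k)}\leq\eta M^{-15}$ and $\ln\rho\lesssim M$, the
mean of the right-hand side of (\ref{eq:track}) is $\lesssim\eta t$. Each
untracked period contributes at least $r_{J-3}^2=\rho^2\eta$ to the left-hand
side. The expected number of untracked periods is thus $\lesssim t/\rho^2$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}\setlength{\itemsep}{0pt}}
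\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
Simple,'' arXiv:2603.22167.
\item Collina, N., J. Lu, G. Noarov, and A. Roth (2026), ``Optimal Lower
Bounds for Online Multicalibration,'' arXiv:2601.05245.
\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and
P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential
Calibration,'' \emph{STOC 2025}.
\item Dudley, R. M. (1974), ``Metric Entropy of Some Classes of Sets with
Differentiable Boundaries,'' \emph{Journal of Approximation Theory} 10,
227--236.
\item Fichtl, M., C. Guzm\'an, and N. A. Mehta (2026), ``Calibeating for
General Proper Losses: A Bregman Divergence Approach,'' arXiv:2605.17269.
\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating
Forecasters at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474.
\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,''
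arXiv:2605.26703.
\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.
\item Hart, S. (2025), ``Calibrated Forecasts: The Minimax Proof,''
arXiv:2209.05863.
\item Hu, L., K. Tian, and C. Yang (2026), ``Optimal Recalibration of an
Online Predictor,'' arXiv:2607.19689.
\item Hu, L. and Y. Wu (2024), ``Calibration Error for Decision Making,''
arXiv:2404.13503.
\item John, F. (1948), ``Extremum Problems with Inequalities as Subsidiary
Conditions,'' in \emph{Studies and Essays Presented to R. Courant},
Interscience, 187--204.
\item Kalai, A. and S. Vempala (2005), ``Efficient Algorithms for Online
Decision Problems,'' \emph{Journal of Computer and System Sciences} 71,
291--307.
\item Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023),
``U-Calibration: Forecasting for an Unknown Agent,'' arXiv:2307.00168.
\item Luo, H., S. Senapati, and V. Sharan (2024), ``Optimal Multiclass
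U-Calibration Error and Beyond,'' arXiv:2405.19374.
\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial
Time,'' preprint.
\item Qiao, M. and G. Valiant (2021), ``Stronger Calibration Lower Bounds via
Sidestepping,'' \emph{STOC 2021}.
\item Rivkin, J., R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj,
and \'E. Tardos (2026), ``Improved Multi-Dimensional Forecasting for Swap
Regret,'' arXiv:2606.29533.
\item Tang, J. (2026), ``Sharp Bounds for High-Dimensional Online
Calibration,'' arXiv:2612.46695.
\end{list}

\end{document}
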